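# Sharp Angle Conditions for the BFGS Algorithm with a Nonmonotone Line Search Combination Rule

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence proof of Hu and Wang for the nonmonotone BFGS algorithm needs a positive lower bound on the cosine of the angle between the search direction and the negative gradient. We determine how far this bound can be lowered. Let the objective be bounded below with a Lipschitz gradient, and let the cosines have a nonincreasing lower bound $\delta_k$.

With the weak Wolfe curvature condition, $\liminf\|g_k\|=0$ is guaranteed exactly when $\sum\delta_k=\infty$. This removes the square from Zoutendijk's condition. With backtracking alone, the exact condition is $\sum\delta_k^2=\infty$; here necessity assumes that the slack exponents of the rule have a nonincreasing summable majorant. With either search, $\lim\|g_k\|=0$ is guaranteed exactly when $\inf\delta_k>0$. All counterexamples are planar, and the first two conditions remain necessary for functions with bounded level sets.

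## KEYWORDS

Unconstrained optimization; BFGS algorithm; Combination rule; Angle condition; Lower bound.

## INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\qquad n\ge2, \tag{1}$$

and the iteration

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k . \tag{2}$$

Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $y_k=g_{k+1}-g_k$ and

$$a_k=-g_k^Ts_k,\qquad \cos\theta_k=\frac{a_k}{\|g_k\|\|s_k\|}.$$

Let $H_k$ be the inverse BFGS matrix. For thresholds $1>\delta_0\ge\delta_1\ge\dots\ge0$, we take

$$d_k=\begin{cases}-H_kg_k,& g_k^TH_kg_k>\delta_k\|g_k\|\|H_kg_k\|,\\ -g_k,&\text{otherwise.}\end{cases} \tag{3}$$

This angle test ensures $\cos\theta_k>\delta_k$.

Hu and Wang [1] use (3) with $\delta_k=0$ and a nonmonotone rule that develops those of [2,3]. They assert that $\|g_k\|\to0$. Their Lemma 3.1 infers $\inf\cos\theta_k>0$ from $\cos\theta_k>0$. This inference is not valid, so some angle condition has to be imposed. The question is how weak it can be.

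The classical answer comes from Zoutendijk's inequality $\sum\cos^2\theta_k\|g_k\|^2<\infty$, valid for any descent method with Wolfe steps [4]. It gives the sufficient condition $\sum\delta_k^2=\infty$. Sharper analyses of BFGS use convexity [5,6] or alter the update [13].

In the other direction, Powell [7], Dai [8,10] and Mascarenhas [9,11] showed that BFGS can fail. The example in [11] has unit steps and bounded level sets. Diao [12] recently obtained a smooth planar example for all Wolfe constants, with unbounded iterates. In these examples the cosines decay geometrically. To our knowledge, the range between geometric decay and Zoutendijk's condition has not been settled.

We settle it for nonincreasing thresholds. TABLE 1 lists the conditions under which each conclusion holds for every run on every function that is bounded below and has a Lipschitz gradient.

**TABLE 1: Necessary and sufficient conditions on the thresholds**

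| Line search | Conclusion | Condition | Sufficient | Necessary |
|---|---|---|---|---|
| Weak Wolfe | $\liminf\Vert g_k\Vert=0$ | $\sum\delta_k=\infty$ | Theorem 3.1 | Theorem 4.2 |
| Backtracking | $\liminf\Vert g_k\Vert=0$ | $\sum\delta_k^2=\infty$ | Theorem 3.2 | Theorem 4.3 |
| Either | $\lim\Vert g_k\Vert=0$ | $\inf\delta_k>0$ | Theorem 3.2 | Theorem 4.1 |

Necessity in the second row uses the majorant condition on the slack exponents, which holds for the monotone rule and for the parameters tested in [1]. For a small constant threshold $\delta$, we also show that monotone Wolfe steps have worst-case complexity of order $\delta^{-1}\varepsilon^{-2}$ in fixed dimension. Zoutendijk's inequality gives only $\delta^{-2}\varepsilon^{-2}$.

## The combination rule with an angle test

**Assumption 1** *The function $f$ is bounded below by $f_*$, and $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L>0$.*

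**Combination rule.** *Fix $\rho\in(0,\frac12)$, $\beta\ge1$ and an integer $M\ge1$. For $0\le r\le M_k=\min\{k,M-1\}$, let $\lambda_{kr}\ge\lambda>0$ and $h_{kr}\ge0$. Assume $\sum_r\lambda_{kr}=1$ and $S=\sum_kh_k<\infty$, where $h_k=\sum_rh_{kr}$. A step is acceptable if*

$$f_{k+1}\le R_k-\rho a_k,\qquad R_k=\max\Big\{f_k,\ \sum_{r=0}^{M_k}\lambda_{kr}\beta^{h_{kr}\operatorname{sign}f_{k-r}}f_{k-r}\Big\}. \tag{4}$$

This is the rule of [1], with a maximum added as in [3] so that an acceptable step exists. The maximum is inactive in all our examples. The choice $M=\beta=1$ gives the monotone Armijo rule.

**Algorithm (I)**

**Step 1.** Choose $x_0$, and set $H_0=I$ and $k=0$.

**Step 2.** Stop if $g_k=0$. Otherwise compute $d_k$ from (3).

**Step 3.** Use one of the following searches throughout the run.

- **(W)** Take any $\alpha_k>0$ satisfying (4) and $g_{k+1}^Ts_k\ge\sigma g_k^Ts_k$, where $\sigma\in(\rho,1)$ is fixed.
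- **(B)** Take the largest $\alpha_k\in\{1,\tau,\tau^2,\dots\}$ satisfying (4), where $\tau\in(0,1)$ is fixed.

**Step 4.** With $b_k=y_k^Ts_k$, set
$$H_{k+1}=(I-s_ky_k^T/b_k)H_k(I-y_ks_k^T/b_k)+s_ks_k^T/b_k,$$
or $H_{k+1}=I$ if $b_k=0$. Increase $k$ and return to Step 2.

We consider only infinite runs. As long as all $b_k$ are positive, which is automatic under (W), the matrices $B_k=H_k^{-1}$ are positive definite and

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{b_k},\qquad \det B_{k+1}=\frac{b_k\det B_k}{s_k^TB_ks_k}. \tag{5}$$

## Proof for the global convergence under the angle test

The first lemma follows the induction in [1,3].

**Lemma 3.1** *Under Assumption 1 and (4), with $F=\max\{|f_0|,|f_*|\}$,*
$$\sum_k a_k\le\Delta:=\frac{f_0-f_*+(\beta^S-1)F}{\lambda\rho}.$$

**Proof.** Let $S_k=\sum_{j<k}h_j$. For real $t$ and $h\ge0$,
$$t\le\beta^{h\operatorname{sign}t}t\le t+(\beta^h-1)|t|.$$
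Induction gives $|f_k|\le F\beta^{S_k}$, and therefore
$$R_k\le\max\Big\{f_k,\sum_r\lambda_{kr}f_{k-r}\Big\}+F(\beta^{S_{k+1}}-\beta^{S_k}).$$

Put $U_k=f_0+F(\beta^{S_k}-1)-\lambda\rho\sum_{j<k}a_j$ and $a_{-1}=0$. We claim that $f_k\le U_k-(1-\lambda)\rho a_{k-1}$, which is clear for $k=0$. If the claim holds up to $k$, then
$$f_{k-r}\le U_k+\lambda\rho\sum_{i=1}^ra_{k-i}-(1-\lambda)\rho a_{k-r-1}.$$
Average with the weights $\lambda_{kr}$. The coefficient of each $\rho a_{k-i}$ is at most $\lambda(1-\lambda)-(1-\lambda)\lambda=0$. Thus the last maximum is at most $U_k$, and (4) gives the claim for $k+1$. The lemma follows from $U_k\ge f_*$. ∎

We next use the trace–determinant function of Byrd and Nocedal [6], with a scale and a weight that follow the threshold. If $B$ is positive definite with eigenvalues $\mu_i$, define
$$\Phi(\delta,B)=\delta\sum_{i=1}^n(\xi_i-\ln\xi_i),\qquad \xi_i=\delta\mu_i/L,\qquad \Phi(0,B)=0 .$$
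This function is nonnegative. It increases with $\delta$, because $\partial_\delta\Phi=\sum_i(2\xi_i-1-\ln\xi_i)\ge n\ln2$.

**Lemma 3.2** *Let Assumption 1 hold and use (W). If $d_k\in\{-H_kg_k,-g_k\}$ and $\cos\theta_k\ge\delta\ge0$, then*

$$\Phi(\delta,B_{k+1})\le\Phi(\delta,B_k)+\frac{2La_k}{(1-\sigma)\|g_k\|^2}-2\delta. \tag{6}$$

**Proof.** We may assume $\delta>0$, and we omit the index $k$. Put
$$z=\frac{La}{(1-\sigma)\delta\|g\|^2},\qquad X=\frac{\delta}{L}\,\frac{\|Bs\|^2}{s^TBs}.$$
The inequalities $b\ge(1-\sigma)a$, $\|y\|\le L\|s\|$ and $\delta\|g\|\|s\|\le a$ give $\delta\|y\|^2/(Lb)\le z$.

We also have
$$\frac{(s^TBs)^2}{\|Bs\|^2}\le\frac{a^2}{\|g\|^2}.$$
Indeed, equality holds if $Bs$ is parallel to $g$, and this is the Cauchy–Schwarz inequality if $s$ is parallel to $g$. Hence $s^TBs/b\le Xz$. By (5),
$$\frac{\Phi(\delta,B_{k+1})-\Phi(\delta,B_k)}{\delta}=\frac{\delta\|y\|^2}{Lb}-X+\ln\frac{s^TBs}{b}\le z-X+\ln X+\ln z\le2z-2.\qquad∎$$

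**Theorem 3.1** *Let Assumption 1 hold, and put $G_k=\min_{j\le k}\|g_j\|$. Algorithm (I) with (W) satisfies*

$$\sum_{k}\delta_kG_k^2\le\frac{L\Delta}{1-\sigma}+\frac12\|g_0\|^2\,\Phi(\delta_0,I). \tag{7}$$

*In particular, $\sum\delta_k=\infty$ implies $\liminf\|g_k\|=0$. Moreover, BFGS with (W) and no angle test satisfies*

$$\sum_k\Big(\min_{j\le k}\cos\theta_j\Big)\Big(\min_{j\le k}\|g_j\|^2\Big)<\infty. \tag{8}$$

**Proof.** Multiply (6), with $\delta=\delta_k$, by $G_k^2$. Since $\delta_k$ and $G_k$ are nonincreasing,
$$G_{k+1}^2\Phi(\delta_{k+1},B_{k+1})\le G_k^2\Phi(\delta_k,B_k)+\frac{2La_k}{1-\sigma}-2\delta_kG_k^2 .$$
Summation and Lemma 3.1 give (7). The same argument with $\delta_k=\min_{j\le k}\cos\theta_j$ gives (8). ∎

Under (B), a unit step may be very short and $H_k$ may be indefinite. The secant equation is enough to deal with both difficulties.

**Theorem 3.2** *Under Assumption 1, Algorithm (I) with either search satisfies $\sum\delta_{k+1}^2\|g_k\|^2<\infty$. Hence $\sum\delta_k^2=\infty$ implies $\liminf\|g_k\|=0$, and $\inf\delta_k>0$ implies $\lim\|g_k\|=0$.*

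**Proof.** Put $t_k=\|g_k\|\cos\theta_k$, so that $a_k=t_k\|s_k\|$. Under (W), the inequality $(1-\sigma)a_k\le L\|s_k\|^2$ gives Zoutendijk's bound $a_k\ge(1-\sigma)t_k^2/L$. Lemma 3.1 completes this case.

Under (B), put $c=\min\{1,\tau/(2L)\}$, and call step $k$ *long* if $\|s_k\|\ge ct_k$. A long step has $a_k\ge ct_k^2$. A unit step along $-g_k$ is long. So is any step with $\alpha_k<1$: since $R_k\ge f_k$, rejection of the preceding trial implies $\|s_k\|/\tau>2(1-\rho)t_k/L$.

Suppose that step $k$ is not long. Then $\|y_k\|\le t_k/2$, so
$$t_{k+1}\ge\delta_{k+1}\|g_k\|/2,\qquad |g_{k+1}^Ts_k|\ge t_k\|s_k\|/2 .$$
If step $k+1$ is long, then $a_{k+1}\ge ct_{k+1}^2$. Otherwise $s_{k+1}=-H_{k+1}g_{k+1}$ and $H_{k+1}\ne I$, so $H_{k+1}y_k=s_k$. In that case
$$|g_{k+1}^Ts_k|=|y_k^Ts_{k+1}|\le L\|s_k\|\|s_{k+1}\|,$$
whence $a_{k+1}\ge ct_kt_{k+1}$.

In every case $a_k+a_{k+1}\ge\frac c4\delta_{k+1}^2\|g_k\|^2$, and Lemma 3.1 applies. ∎

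## Worst-case examples

We work in the plane, with $x=(u,v)$. Adding squares of further variables, started at zero, extends each example to $\mathbb R^n$. As in [8,11], we first prescribe iterates and gradients obeying (5), and then interpolate a function.

In all examples, $B_k$ stays positive definite and the BFGS direction always passes the test (3). They are therefore runs of unmodified BFGS. Below, $\chi$ is a smooth function with values in $[0,1]$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$.

**Initial segment.** Given $K\ge1$, $r\in(0,1)$ and $p\ne0$, take $g_k=(pr^{k-K},0)$ and unit steps for $0\le k\le K$. Then
$$B_k=\operatorname{diag}((1-r)^k,1),\qquad \cos\theta_k=1\qquad(k\le K).$$
Also $g_{k+1}^Ts_k=rg_k^Ts_k$ for $k<K$.

For Theorems 4.1 and 4.2 we take $p=-\frac12$ and $(1-r)^K=\frac12$, with $K$ so large that $r\le\sigma$. Then $s_K=(1,0)$. Choosing $g_{K+1}=(0,1)$ gives

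$$B_{K+1}=\begin{pmatrix}1/2&1\\1&3\end{pmatrix},\qquad \det B_{K+1}=\tfrac12,\qquad d_{K+1}=(2,-1). \tag{9}$$

**Stages.** The remaining steps are divided into stages $j=0,1,\dots$. Suppose that $\delta_k\to0$ and $\delta_K<c$. For $\gamma\in(0,1)$, put

$$N_j=\#\{k\ge K:\delta_k\ge c\gamma^{j+1}\}. \tag{10}$$

If every stage $j$ has at least $N_j$ steps, then $\delta_k<c\gamma^j$ throughout stage $j$. It therefore suffices to have $\cos\theta_k\ge c\gamma^j$ there. Interchanging the sums gives

$$\sum_jN_j\gamma^{ij}\le\frac{(c\gamma)^{-i}}{1-\gamma^i}\sum_{k\ge K}\delta_k^i\qquad(i=1,2). \tag{11}$$

**One planar update.** Consider a BFGS step $s=\ell(1,m)$ with $\ell\neq0$. Let $q$ be the second component of $g$, and let $P=g^T(1,m)$, so that $a=-P\ell$. We have
$$B-\frac{Bss^TB}{s^TBs}=\kappa\,(-m,1)(-m,1)^T,\qquad \kappa=\frac{\ell^2\det B}{s^TBs}.$$
A superscript $+$ refers to the next iterate. The new gradient is specified by $q^+$ and $P'=(g^+)^T(1,m)$. We call the step *exact* if $P'=0$.

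**Lemma 4.1** *Suppose that $\ell(P'-P)>0$. Put $\eta=q^+-q$ and $\vartheta=P'/(P'-P)$. The next BFGS direction is $D(1,m)+E(0,1)$, where*

$$E=-\frac{q^+-\vartheta\eta}{\kappa},\qquad D=-\vartheta\ell-\frac{\eta E}{P'-P}. \tag{12}$$

*If $D\neq0$, then*

$$m^+=m+\frac ED,\qquad P^+=P'+q^+\frac ED,\qquad \kappa^+=-\frac{\kappa(P'-P)D}{\ell P^+}. \tag{13}$$

*For an exact step with $q^+\eta\ne0$, these formulas become*

$$m^+=m+P/\eta,\qquad P^+=q^+P/\eta,\qquad \kappa^+=\eta^2/a. \tag{14}$$

**Proof.** In the basis $(1,m),(0,1)$ we have $g^+=(P',q^+)$, $y=(P'-P,\eta)$ and
$$B^+=\operatorname{diag}(0,\kappa)+\frac{yy^T}{\ell(P'-P)}.$$
Solving $B^+d=-g^+$ gives (12). The other formulas follow from $\det B^+=\kappa(P'-P)/\ell$ and $d^TB^+d=-P^+D$. ∎

### Unit steps

**Theorem 4.1** *Let $\delta_k\to0$. There are a bounded $f\in C^\infty(\mathbb R^2)$ with bounded Hessian and a run of Algorithm (I) with $\alpha_k\equiv1$, satisfying both (W) and (B), such that $\limsup\|g_k\|>0$.*

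*If $\sum\delta_k<\infty$, one can arrange $\inf\|g_k\|>0$. If also $\delta_0<c$, one can arrange*
$$\|g_k\|\ge c,\qquad \|\nabla^2f\|\le C,\qquad |f|\le C\Big(1+\sum\delta_k\Big),$$
*where $c,C>0$ depend only on $\sigma$.*

**Proof.** Start from (9) and use exact unit steps. These preserve $\det B=\frac12$, so Lemma 4.1 gives

$$\ell^+=\frac{2q^+(q^+-q)}{\ell},\qquad a^+=\frac{2(q^+)^2}{\ell^2}\,a,\qquad m^+=m-\frac{a}{\ell\eta}. \tag{15}$$

Call a state *standard* if $\ell=2|q|$, and put $w=a/q^2$. The state (9) is standard with $q=w=1$. We use two kinds of blocks, each leading from a standard state to another.

*Block $T$* is the single step $q\to-q$. It halves $w$. This is the mechanism of Diao's example [12].

*Block $S(\zeta)$*, for $\zeta\in\{\frac12,1,2\}$, consists of three steps
$$q\to\xi q\to\omega\xi q\to-\zeta q,\qquad \omega=1+1/\sqrt2 .$$
Here $\xi\in(1,1+\sqrt2)$ solves $\omega\xi(1+\sqrt2-\xi)=\zeta(\xi-1)$, and exists by the intermediate value theorem. By (15), the successive values of $\ell/|q|$, with $q$ the initial value, are
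$$2,\qquad \xi(\xi-1),\qquad \frac{\sqrt2\,\omega\xi}{\xi-1},\qquad 2\zeta .$$
The block multiplies $a$ by $\zeta^2$. Thus it multiplies $|q|$ by $\zeta$ and preserves $w$.

Within any block, $|q_k|$ and $\ell_k$ are comparable to $|q|$, and $a_k$ is comparable to $wq^2$. The slope changes by $O(w)$. Its total change is $w\operatorname{sign}q$ times a constant of the block. Since each block reverses the sign of $q$, two identical consecutive $S$ blocks restore the slope.

Stage $j$ starts with $|q|=1$ and $w=2^{-j}$. In the general case it consists of $2N_j$ blocks $S(\frac12)$, then $2N_j$ blocks $S(2)$, then $T$. In the summable case it consists of $2N_j$ blocks $S(1)$, then $T$.

In both cases the slopes are bounded by an absolute constant. Since $g_k=q_k(-m_{k-1},1)$, we get $\cos\theta_k\ge c2^{-j}$ in stage $j$, with an absolute $c>0$. Choose $K$ with $\delta_K<c$, and define $N_j$ by (10) with $\gamma=\frac12$.

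The sum of $a_k$ over stage $j$ is $O(2^{-j})$ in the general case and $O((1+N_j)2^{-j})$ in the summable case. By (11), $\sum a_k<\infty$ in both cases. Set $f_k=\sum_{i\ge k}a_i$. Then $f_{k+1}=f_k-a_k$, so every unit step satisfies (4).

The abscissae $u_k$ increase to infinity. Put $\varrho_k=\frac13\min\{\ell_{k-1},\ell_k\}$, with $\ell_{-1}=\ell_0$. The $\varrho_k$ are bounded, $\|g_k\|\le C\varrho_k$, and $a_k\le C\ell_k^2$. Hence there is a smooth monotone function $F(u)$, with $0\le F\le f_0$ and bounded second derivative, equal to $f_k$ for $|u-u_k|\le\varrho_k$. Define
$$f(x)=F(u)+\sum_k\chi\Big(\frac{\|x-x_k\|}{\varrho_k}\Big)g_k^T(x-x_k).$$
The supports are disjoint and locally finite. Thus $f$ is smooth and bounded, has bounded Hessian, and interpolates the data.

Every stage starts with $\|g_k\|\ge1$. In the summable case $\|g_k\|\ge\frac12$ for all $k$. If $\delta_0<c$, then $K$ depends only on $\sigma$, and (11) gives the stated bounds. ∎

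**Complexity.** Take $M=\beta=1$, a constant $\delta\in(0,c)$ and $N\ge1/\delta$. Apply Theorem 4.1 with $\delta_k=\delta$ for $k<N$ and $\delta_k=0$ afterwards. Replace $f(x)$ by $t^2f(x/t)$, where $t=2\varepsilon/c$.

This gives $N$ steps that pass the test with threshold $\delta$ and have $\|g_k\|>\varepsilon$, while $L\le C$ and $f_0-f_*=O(N\delta\varepsilon^2)$. Thus, as $\varepsilon\to0$, order $\delta^{-1}\varepsilon^{-2}$ steps can be necessary with $L$ and $f_0-f_*$ bounded. Inequality (7), together with $\|g_0\|^2\le2L(f_0-f_*)$, gives the matching upper bound in fixed dimension.

### Wolfe steps and bounded level sets

The iterates in Theorem 4.1 are unbounded. We now show that bounded level sets do not lower the threshold for (W).

**Theorem 4.2** *Let $\sum\delta_k<\infty$. There are $f\in C^\infty(\mathbb R^2)$, equal to $\|x\|^2$ outside a disc, and a run of Algorithm (I) with (W) such that $\inf\|g_k\|>0$ and $f_{k+1}\le f_k-a_k$ for all $k$.*

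**Proof.** The function will be a perturbation of $v/u$, so we impose $q_k=1/u_k$ for $k>K$. For an exact step, (14) then reads

$$P^+=-Pu/\ell,\qquad m^+-m=u^+P^+,\qquad \kappa^+=\eta^2/a. \tag{16}$$

*A model cycle.* Let $t>0$ be small, $\xi\in\{\frac65,\frac54\}$, $\zeta\in[\frac12,1]$ and $z\in[\frac14,2]$. Start on the search line $v=0$ with $P_0=-1$, and take four steps with
$$(u_0,\dots,u_4)=(t,\ 1,\ 1-t^3,\ \xi,\ -\zeta t),\qquad (P_0',\dots,P_3')=(0,\ -1/t,\ z,\ 0).$$
The first step is exact, so the later iterates and gradients do not depend on $\kappa_0$. The following estimates hold as $t\to0$, uniformly in the other parameters.

1. Formula (16) gives $P_1=m_1=t/(1-t)$ and $\kappa_1=(1-t)/t^2$.
2. In the second step, $\vartheta\to1$ and $\eta\sim t^3$, so $E\sim-t^2$ and $D\sim t^3$. Hence $m_2\sim-1/t$, $P_2\sim-2/t$ and $\kappa_2\sim1/(2t^2)$.
3. In the third step, $\vartheta\sim zt/2$, $E\sim-2t^2/\xi$ and $D\sim-zt(\xi-1)/2$. Hence $m_3-m_2=O(t)$ and $P_3=z+O(t)$.
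4. Formula (16) gives $P_4=z+O(t)$ and $m_4-m_3=O(t)$.

Each step has $P_i\ell_i<0$, so it is a positive multiple of the BFGS direction. It also has $P_i'\ell_i\ge0$, so the curvature condition holds. Moreover,
$$\sum_{i=0}^3a_i\sim\frac{2(\xi-1)}t\le\frac1{2t},\qquad m_4\sim-\frac1t .$$
Fix $t$ so small that $-m_4\ge\sum_{i=0}^3a_i$ and that $P_4$ takes every value in $[\frac12,1]$ as $z$ varies.

From now on, model quantities carry a hat. Write the last search line of the model as $\hat v=\hat m_4\hat u+\hat e$.

*Joining cycles.* For $Z\ne0$, $w>0$ and real $m,e$, change variables and values by
$$u=Z\hat u,\qquad v=Z(w\hat v+m\hat u)+e,\qquad f=m+w\hat f .$$
BFGS is covariant under this change. The change preserves $q=1/u$, sends a slope $\hat m$ to $m+w\hat m$, and gives $P=w\hat P/Z$ and $a=w\hat a$.

Thus a copy of the model can start from any state with abscissa $Zt$, search line $v=mu+e$, $q=1/u$ and $P=-w/Z$. It ends in a state of the same kind, with

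$$Z^+=-\zeta Z,\qquad w^+=\zeta\hat P_4w,\qquad m^+=m+w\hat m_4,\qquad e^+=e+Zw\hat e. \tag{17}$$

For a small $\epsilon>0$, put
$$Z_j=\frac{1+\epsilon/(j+1)}{(1+\epsilon)t},\qquad w_j=2^{-j-1}Z_0 .$$
The state (9), placed at $(1,0)$, has $Z=Z_0$ and $w=w_0$. Stage $j$ consists of:

- $2N_j$ copies of one fixed model with $\xi=\frac54$, $\zeta=1$ and $\hat P_4=1$;
- then one cycle with $\xi=\frac65$, $\zeta=Z_{j+1}/Z_j$ and $\hat P_4=1/(2\zeta)$.

In stage $j$ we have $|Z|=Z_j$ and $w=w_j$. By (17), two consecutive cycles of the first kind restore $Z$ and $e$. Hence $e$ converges. Translate vertically so that its limit is $0$; then $e=O(2^{-j})$ in stage $j$.

Provided $\sum N_j2^{-j}\le1$, the iterates and gradients with $k>K$ have a bound independent of $K$ and the $N_j$. Since $a_k$ is comparable to $w_j$, we get $\cos\theta_k\ge c2^{-j}$, with $c$ also independent of these choices. Define $N_j$ by (10) with $\gamma=\frac12$. By (11), a large $K$ ensures both the proviso and $\delta_K<c$.

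*Interpolation.* Give point $i$ of a cycle, $0\le i\le3$, the value $m+w\hat f_i$, where $\hat f_i=-\sum_{l<i}\hat a_l$. The inequality $-\hat m_4\ge\sum\hat a_l$ gives $f_{k+1}\le f_k-a_k$.

The second component of $g_k$ agrees with that of $\nabla(v/u)$. The discrepancies in the value and in the first component are, respectively,
$$w\Big(\hat f_i-\frac{\hat v_i}{\hat u_i}\Big)-\frac e{u_k},\qquad \frac{w\hat P_i}{Z}+\frac w{u_k}\Big(\frac{\hat v_i}{\hat u_i}-\hat m_i\Big)+\frac e{u_k^2}.$$
Both are $O(2^{-j})$, and neither involves $m$. They are the same at every visit to a given abscissa in stage $j$. Indeed, the sign of $Z$ determines $e$, the model data for $i\le2$ do not depend on $\xi,\zeta,z$, and the two kinds of cycle have different values of $\xi$.

The abscissae of stage $j$ lie in $\pm Z_j\{t,1-t^3,1,\frac65,\frac54\}$. For small $\epsilon$, each is at distance at least $c'(j+1)^{-2}$ from the other abscissae of all stages. Correct the discrepancies by disjoint smooth bumps in $u$ with widths of this order. Their $l$-th derivatives are $O(2^{-j}(j+1)^{2l})$, so their sum $\varphi$ is $C^\infty$.

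The function $v/u+\varphi(u)$ now interpolates the data for $k>K$. The closure of these iterates is compact and avoids $u=0$. The point $x_K$ has abscissa $0$, and earlier points have abscissae at most $-(1-r)/r$. For large $K$, all initial points therefore lie outside that closure.

Set $f_k=f_{k+1}+a_k$ for $k\le K$. Smooth cutoffs now give a function that interpolates all the data and equals $\|x\|^2$ outside a disc. Finally, $\|g_k\|\ge1/|u_k|$ for $k>K$, and the $u_k$ are bounded. ∎

### Backtracking steps

**Theorem 4.3** *Let $\sum\delta_k^2<\infty$, and suppose that $h_k\le\bar h_k$ for a nonincreasing summable sequence $\bar h_k$. There is a function on $\mathbb R^2$ with Lipschitz gradient and bounded level sets for which Algorithm (I) with (B) converges to a point with gradient $(0,1)$.*

**Proof.** The iterates will zigzag across a valley, as in the nonsmooth examples of [14]. Every second step has very small $y^Ts$, which is the possibility excluded by (W).

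*Abscissae.* Fix $\mu$ with $\max\{\rho,\frac14\}<\mu<\frac12$. For $\gamma$ near $1$, put
$$W(\gamma)=\frac{(1-\mu)\gamma(1+\gamma)}{(1-\mu)\gamma-\mu}>1+\gamma,\qquad W_1=W(1),\qquad A=\frac{W(\gamma)-W_1}{1-\gamma}.$$
At $\gamma=1$, the rational function $A$ has the value $W_1(4\mu-1)/(2-4\mu)>0$. Define
$$\mathcal P=\{A,\ A+1,\ A+W_1,\ A+W_1+1\},$$
$$\mathcal T=\{A+1+W_1\tau^{-i},\ \ A+W_1-W_1\tau^{-i},\ \ A+W_1-W(\gamma)\tau^{-i}:\ i\ge1\}.$$

Choose $\gamma<1$ near $1$ so that $A>0$, $0\notin\mathcal T$, and the four sets $\gamma^{\mathbb Z}p$, $p\in\mathcal P$, are disjoint from each other and from $\mathcal T$. Only countably many $\gamma$ near $1$ are excluded, since each forbidden equality is a nontrivial rational equation. For the disjointness conditions, this is seen at $\gamma=1$. For $0\notin\mathcal T$, note that $A$ is nonconstant and that $A\to-1$ and $W(\gamma)\to\infty$ as $\gamma\to\infty$.

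Stage $j$ has scale $e=\gamma^j$. It alternates two *double steps*, with orientations $\varsigma=1$ and $\varsigma=-1$. In units of $e$, their abscissae are
$$A\to A+1\to A+W_1+1,\qquad A+W_1+1\to A+W_1\to A .$$
The last double step of the stage ends instead at $A+W_1-W(\gamma)=\gamma A$. The endpoints will be attained exactly, and the middle points within $\epsilon e$, for a small $\epsilon$ fixed below.

Use (10) with $c=\frac12$ and with $(\delta_k^2+\bar h_k)^{1/2}$ in place of $\delta_k$, after choosing $K$ so that this sequence is below $\frac12$ at $K$. Give stage $j$ exactly $N_j+M$ pairs of double steps. Then

$$\sum_j(N_j+M)\gamma^{2j}<\infty,\qquad \delta_k^2+h_k<e^2/4\ \text{ in stage }j. \tag{18}$$

*One double step.* At its start we maintain

$$\begin{gathered}g=(-\varsigma(1-\mu)e,\,1),\qquad -B^{-1}g=\ell(\varsigma,-\nu),\\ |\ell/e-1|\le\epsilon,\qquad |\nu/e-\mu|\le\epsilon^2,\qquad B_{22}\le\frac{1+\mu}{2\mu e^2}.\end{gathered} \tag{19}$$

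To reach such a state, use the initial segment with $p=\mu$ and $(1-r)^K=\mu(1-\mu)/(1+\mu)$. Let it end at $x_{K+1}=(A,0)$ with $g_{K+1}=(\mu-1,1)$. Formula (5) gives $d_{K+1}=(1,-\mu)$ and $B_{22}=2/(1+\mu)$, so (19) holds.

From a state (19), take the unit step $s$ to a point $x'$. With $\omega=(\varsigma\nu,1)$, which is orthogonal to $s$, we have
$$B-gg^T/a=\kappa\,\omega\omega^T,\qquad \kappa=B_{22}-1/a\le\frac{1-\mu+O(\epsilon)}{2\mu e^2}.$$
For a number $\kappa'>\kappa$, prescribe the gradient $g+y_t$ at $x'$, where
$$y_t=t\|s\|\sqrt{\kappa'-\kappa}\;\omega+t^2s .$$

As $t\downarrow0$, the updated positive definite matrix $B_t$ tends to $\kappa'\omega\omega^T$. Its adjugate tends to a positive multiple of $ss^T$, and its determinant tends to zero. Consequently $d_t=-B_t^{-1}(g+y_t)$ satisfies
$$d_t/\|d_t\|\to s/\|s\|,\qquad \|d_t\|\to\infty .$$
By continuity, there are arbitrarily small $t$ for which some point $x'+\tau^id_t$, $i\ge1$, has exactly the required final abscissa. We let $t\to0$ through these values.

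Let $e^+\in\{e,\gamma e\}$ be the next scale, and prescribe $g^+=(\varsigma(1-\mu)e^+,1)$ at that point. The horizontal length of the second step is $\Lambda=eW(e^+/e)+e-\ell$. The term subtracted in the second update (5) tends to zero, because $-(g+y_t)^Td_t\to\infty$. Hence the new matrix tends to
$$\kappa'\omega\omega^T+\operatorname{diag}\big((1-\mu)(e+e^+)/\Lambda,\ 0\big).$$

The corresponding direction is $\ell^+(-\varsigma,-\nu^+)$, where
$$\frac{\ell^+}{e^+}=\Big(1+\frac{e-\ell}{eW(e^+/e)}\Big)\Big(1+\frac{\mu e-\nu}{(1-\mu)e^+-\mu e}\Big),\qquad \nu^+=\frac1{\kappa'\ell^+}-\nu .$$
Thus $|\ell^+/e^+-1|\le\epsilon/(1+\gamma)+O(\epsilon^2)<\epsilon$. To get $\nu^+=\mu e^+$, choose
$$\kappa'=\frac1{\ell^+(\nu+\mu e^+)}=\frac{1+O(\epsilon)}{\mu e^+(e+e^+)}.$$
For small $\epsilon$, this number satisfies $\kappa<\kappa'<(1+\mu)/(2\mu(e^+)^2)$. All inequalities in (19) hold strictly in the limit, so (19) is restored for small $t$.

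We also take $t$ so small that $\|y_t\|\le\varrho:=\mu e^2/8$ and that both steps satisfy
$$a_k=e|\ell_k|(1+O(\epsilon)),\qquad v_k-v_{k+1}=\mu a_k(1+O(\epsilon)).$$
Here $\ell_k=u_{k+1}-u_k$, and $(1-\epsilon)e\le|\ell_k|\le Ce$. For small $\epsilon$ it follows that $\cos\theta_k\ge e/2$ and $v_k-v_{k+1}\ge\mu e^2/2$. By (18), the angle test is passed and $x_k\to(0,v_\infty)$ for a finite $v_\infty$. Also $g_k\to(0,1)$.

*The function.* Given a constant $C_1$, choose $\varphi$, smooth away from $0$, with the following properties:

1. $\varphi(\gamma u)=\gamma^2\varphi(u)$ and $\varphi(u)\ge\psi_0u^2$, where $\psi_0=\frac12(A+W_1+1)^{-2}$.
2. $\varphi=1$ on $\mathcal P$, and $\varphi$ is affine near each point of $\mathcal P$. Its slope is $\mu-1$ at $A$ and $A+1$, and $1-\mu$ at the other two points.
3. $\varphi(u)>C_1+|u|$ near every point of $\mathcal T$.

To see that this is possible, regard $\varphi(u)/u^2$ as a function on the two circles $(\mathbb R\setminus\{0\})/\gamma^{\mathbb Z}$. For large $|u|$, property 3 follows from property 1. The finitely many remaining points of $\mathcal T$ differ, on these circles, from those of $\mathcal P$. Self-similarity makes $\varphi'$ Lipschitz, with $\varphi'(0)=0$.

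Let $V$ be smooth, with $V(v)\ge v$, equality on $[v_\infty-1,1]$, and $V(v)=v^2$ for large $|v|$. Summing over the middle points of all double steps, put
$$f(x)=V(v)+\varphi(u)+\sum_{x'}\chi\Big(\frac{\|x-x'\|}{\varrho}\Big)y_t^T(x-x').$$
The bumps have disjoint supports, each containing only one iterate. Their Hessians are uniformly bounded, and their gradients tend to zero. Hence $f$ has a Lipschitz gradient and bounded level sets, and it interpolates the prescribed gradients for $k>K$.

Modify $f$ in small discs around $x_0,\dots,x_K$, which lie on $v=0$, to obtain the initial gradients and the values $f_k=f_{k+1}+a_k$. This affects no later iterate or trial point.

*The line search.* At an iterate of scale $e$ we have $\varphi(u_k)=e^2(1+O(\epsilon))$. Therefore
$$f_k-f_{k+1}\ge\mu a_k-O(\epsilon)e^2\ge\rho a_k,$$
and every prescribed step is acceptable. It remains to reject the longer trials at each middle point $x_k=x'$.

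Every stage has at least $M$ steps, each lowering $f$ by $O(e^2)$. The values $f_k$ are bounded, and $h_k<e^2/4$. Hence $R_k\le f_k+C_0e^2$. A longer trial is $(u,v)=x_k+\tau^{-i}s_k$ with $i\ge1$. It satisfies $v-v_k\ge-e|u-u_k|$ and can meet only later bumps, which have size at most $e^2$. Thus
$$f(u,v)-f_k\ge e^2\big(\varphi(u/e)-|u/e|-C_2\big).$$

The constants $C_0$ and $C_2$ do not depend on $C_1$ or on the small number $\epsilon$. Take $C_1=C_0+C_2$, then fix $\varphi$, and then fix $\epsilon$. For all $i$ beyond a fixed index, $|u/e|$ is so large that $\varphi(u/e)>C_1+|u/e|$. For the remaining $i$, the number $u/e$ is within $\epsilon\tau^{-i}$ of $\mathcal T$, so the same inequality holds when $\epsilon$ is small.

Every longer trial therefore has a value above $R_k$ and is rejected. Search (B) produces exactly the prescribed steps. ∎

## CONCLUSIONS

For nonincreasing thresholds and under Assumption 1, the uniform angle bound used in [1] is exactly what the conclusion $\|g_k\|\to0$ requires. For the weaker conclusion $\liminf\|g_k\|=0$, the answer depends on the line search. For example, with the monotone rule or the parameters tested in [1], the thresholds $\delta_k=\frac12(k+1)^{-p}$, $p\ge0$, suffice exactly for $p\le1$ under (W), and exactly for $p\le\frac12$ under (B).

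The examples have three restrictions. Theorem 4.1 has unbounded iterates, Theorem 4.2 uses the weak Wolfe condition, and Theorem 4.3 gives only a Lipschitz gradient. We have not determined the threshold for strong Wolfe steps on bounded level sets, or for backtracking on $C^\infty$ functions.
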